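# ON THE STEERING OF DISTRIBUTIONS IN CONTROL PROBLEMS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

## PREFACE

A population of identical controlled systems is to be brought from one distribution of states to another at least total cost, while every member stays in a prescribed region. A cheapest plan exists under mild conditions if members that start in the same state may be given different controls. This paper asks whether such randomization is needed.

## SUMMARY

We consider smooth systems that are affine in an unrestricted control, with a running cost that is strongly convex and of quadratic growth in the control. The state is confined to a closed set described by finitely many analytic functions, or by smooth functions with regular and pairwise transversal zero sets. No order or rank condition links these functions to the dynamics.

We show that randomization can be eliminated from an optimal plan without changing the distribution of the state at any time, provided that the initial distribution is absolutely continuous and the trajectories satisfy a normality condition. Under the usual coercivity and finiteness assumptions, this solves Monge's problem with state constraints for controllable linear systems, for mechanical systems with controlled acceleration, and for strongly bracket-generating driftless systems. Examples show that the result can fail for singular initial distributions of full dimension and for arbitrary smooth constraints.

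## CONTENTS

1. Introduction
2. Formulation of Problem
3. The Randomized Problem
4. An Interior Segment
5. A Junction on a Thin Set
6. A Boundary Segment
7. Conclusion

References

## 1. INTRODUCTION

Berkovitz [1] and Gamkrelidze [2] found the conditions satisfied by an optimal trajectory of \(x'=G(t,x,u)\) that must remain in a region \(\theta\ge0\). They assumed that \(\theta_xG_u\ne0\) on the boundary and that there are finitely many junction points. Their conditions do not determine the trajectory from its initial state and multiplier, since the jump condition contains a free constant and the length of a boundary segment is not prescribed.

This loss matters when a whole distribution of initial states is to be steered, which is Monge's problem. Without state constraints that problem was solved by Brenier [3], McCann [4], and Bernard and Buffoni [5], and for control systems by Agrachev and Lee [6], Figalli and Rifford [7], and Hindawi, Pomet and Rifford [8]. The underlying reason is that almost every initial state determines its multiplier, and the multiplier determines the trajectory. With state constraints the second step fails. The closest results known to us are those of Cardaliaguet and Jimenez [9] and Cavalletti [10]. They treat the system \(x'=u\) outside a convex obstacle, for the squared distance and the distance respectively.

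We shall treat systems that may have fewer controls than state variables. The constraints may have any order, the order may change from point to point, and in the analytic case the boundary may have arbitrary singularities. Nothing is assumed about the number of junctions. We do require an absolutely continuous initial distribution, an unrestricted control that enters affinely, a strongly convex cost, and normality. In particular, the mixed constraints \(R\ge0\) of [1] are absent.

The idea is that, for almost every initial state, optimal trajectories can branch only where they also merge with a continuum of other trajectories. The identity of the incoming trajectory can then take the place of the random choice at the branch. The principal results are Theorems 4 and 5 of Sec. 7. The use of a nonatomic variable to remove randomization goes back to Dvoretzky, Wald and Wolfowitz [11], and nonatomic conditional measures are also central in [10].

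## 2. FORMULATION OF PROBLEM

Points of \(\mathbb R^{1+n}\) are written \(z=(t,x)\). Multipliers are row vectors, and *smooth* means \(C^\infty\). A smooth function is *flat* at a point if it vanishes there together with all its derivatives. Fix \(T>0\), and let

\[
(2.1)\qquad x'=G(t,x,u)=G_0(t,x)+\sum_{j=1}^m u^jG_j(t,x),\qquad J=\int_0^T f(t,x,u)\,dt .
\]

Here \(u\in\mathbb R^m\), and the \(G_j\) and \(f\) are smooth. For \((t,x)\) in each compact set we assume that there is a constant \(C\) with

\[
(2.2)\qquad f_{uu}\ge C^{-1}I,\qquad |f|+|f_x|+|f_u|^2\le C(1+|u|^2).
\]

Let \(\theta_1,\dots,\theta_r\) be real functions on \(\mathbb R^{1+n}\). Let \(\mathcal B\) be a closed set such that membership of \(z\) in \(\mathcal B\) depends only on the signs \((+,0,-)\) of the numbers \(\theta_i(z)\). Thus both intersections and unions of the regions \(\theta_i\ge0\) are allowed. We assume one of the following.

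**(2.3)**

(i) The \(\theta_i\) are real analytic, and none vanishes identically on \(t=0\) or on \(t=T\).

(ii) The \(\theta_i\) are smooth, \(\theta_{ix}\ne0\) where \(\theta_i=0\), and for \(i\ne j\) the differentials \(d\theta_i,d\theta_j\) are independent where \(\theta_i=\theta_j=0\).

Conditions (2.1)–(2.3) are in force throughout.

A subset of \(\mathbb R^{1+n}\) is *thin* if it is covered by countably many smooth submanifolds of dimension at most \(n-1\). Let \(Z\) be the union of the zero sets of the \(\theta_i\). Let \(Z_0\) consist of the points of \(Z\) near which \(Z\) is not a smooth hypersurface. We use three consequences of (2.3): no \(\theta_i\) is flat anywhere; \(\theta_i(0,x)\neq0\) for almost all \(x\); and \(Z_0\) is thin. In case (i) the last follows from the stratification of analytic sets [12].

A *process* is a solution \(\omega=(x,u)\) of (2.1) on \([0,T]\) with \(u\in L^2\). It is *admissible* if \((t,x(t))\in\mathcal B\) for all \(t\). The admissible processes form a closed subset of \(C\times L^2\). Let \(\mu_0,\mu_1\) be probability measures on \(\mathbb R^n\).

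**Problem I.** Assign to \(\mu_0\)-almost every \(\xi\), in a Borel manner, an admissible process \(\omega^\xi=(x^\xi,u^\xi)\) with \(x^\xi(0)=\xi\), so that \(x^\xi(T)\) has distribution \(\mu_1\) and \(\int J(\omega^\xi)\,d\mu_0\) is least.

A process is *totally normal* if every nonzero solution of \(\psi'=-\psi G_x\) along it has the following two properties.

**(2.4)**

(i) The function \(\psi G_u\) does not vanish identically on any interval.

(ii) On a closed interval on which \(u\) is smooth, \(\psi G_u\) is nowhere flat.

This condition does not involve \(\mathcal B\). We have three classes of systems in mind.

**(A)** *Constant linear systems satisfying Kalman's rank condition.* Here \(\psi G_u\) is analytic and not identically zero, so every process is totally normal.

**(B)** *Systems \(q^{(k)}=g_0(t,x)+g(t,x)u\), where \(x=(q,\dots,q^{(k-1)})\) and \(g\) is invertible.* Write \(\psi=(\psi_1,\dots,\psi_k)\). If \(\psi G_u=\psi_kg\) vanishes on an interval or is flat at a point, the adjoint equation gives the same for \(\psi_{k-1},\dots,\psi_1\) in turn. Again every process is totally normal.

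**(C)** *Strongly bracket-generating driftless systems.* Here \(G_0=0\), \(f=|u|^2\), and the \(G_j\) and \(\mathcal B\) do not depend on \(t\). The matrix \((\psi[G_i,G_j](x))\) is assumed nonsingular whenever \(\psi\ne0\) and \(\psi G_u(x)=0\). The Heisenberg system and the unicycle are examples. By reparametrization, \(|u|\) is constant along a process that is optimal between its end points. Since \((\psi G_j)'=\sum_i u^i\psi[G_i,G_j]\), such a process is totally normal unless \(u\equiv0\).

A problem of the type studied in [13] shows the difficulty. Let \(q''=u\), \(f=u^2\), and \(q\ge0\). Let \((q,q')\) go from \((q_0,-v_0)\) to \((q_1,v_1)\), where the \(q_i,v_i\) are positive and the times \(s_i=3q_i/v_i\) satisfy \(s_0+s_1<T\). The function

\[
q(t)=q_0\,(1-t/s_0)_+^3+q_1\,\bigl(1-(T-t)/s_1\bigr)_+^3
\]

is optimal, because the problem is convex and \(q''''\) is a nonnegative measure carried by \(\{q=0\}\). Its cost is \(\frac49(v_0^3/q_0+v_1^3/q_1)\). For distributions carried by such states, every pairing of initial and terminal states therefore has the same cost. We cannot hope to show, as in [3]–[8], that every optimal plan is deterministic.

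## 3. THE RANDOMIZED PROBLEM

An *ensemble* is a Borel probability measure \(\Pi\) on the admissible processes.

**Problem II.** Minimize \(\int J\,d\Pi\) over the ensembles under which \(x(0)\) and \(x(T)\) have distributions \(\mu_0\) and \(\mu_1\).

A set \(\Gamma\) of admissible processes is *monotone* if no finite list of its members can be replaced, at lower total cost, by admissible processes having the same initial points and the same terminal points in some order. We shall see in Sec. 7 that solutions of Problem II are carried by such sets.

**Through Sec. 6, \(\Pi\) is an ensemble carried by a monotone Borel set \(\Gamma\) of totally normal processes, and its initial distribution \(\mu_0\) is absolutely continuous.** We write \(\Pi_\xi\) for the conditional measure given \(x(0)=\xi\), and we discard \(\mu_0\)-null sets freely.

A Borel set \(E\subset\mathbb R^n\) is *purifiable* if there is a Borel assignment of admissible processes \(\omega^\xi\), \(\xi\in E\), with \(x^\xi(0)=\xi\), such that for all bounded Borel functions \(\chi\),

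\[
(3.1)\qquad \int_E\chi(x^\xi(t))\,d\mu_0=\int_{x(0)\in E}\chi(x(t))\,d\Pi\qquad(0\le t\le T),
\]

\[
(3.2)\qquad \int_E\int_0^T\chi(t,x^\xi,u^\xi)\,dt\,d\mu_0=\int_{x(0)\in E}\int_0^T\chi(t,x,u)\,dt\,d\Pi .
\]

A countable disjoint union of purifiable sets is purifiable. Our aim is to show that \(\mathbb R^n\) is purifiable.

Call a Borel map \(\kappa\) from \(E\) to a Euclidean space *diffuse* if it is one-to-one on no Borel set of positive \(\mu_0\)-measure. If \(\kappa\) is diffuse and \(\rho\) is a Borel function with countably many values, then \((\kappa,\rho)\) is diffuse.

**Lemma 1.** *Let \(\kappa\) be diffuse on \(E\). Then almost all conditional measures of \(\mu_0|_E\) given \(\kappa\) are nonatomic. Let \(\Pi'\) be a measure on a Polish space, and let \(\kappa'\) be a Borel map on that space with the same distribution as \(\kappa\). Then there is a Borel map \(Y\) carrying \(\mu_0|_E\) to \(\Pi'\) such that \(\kappa'(Y(\xi))=\kappa(\xi)\) almost everywhere.*

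*Proof.* The points that are atoms of their own conditional measures form a Borel set on which \(\kappa\) is countable-to-one. By the Lusin–Novikov theorem this set splits into countably many Borel sets on which \(\kappa\) is one-to-one. It is therefore null.

Identify \(E\) with a Borel subset of the line. The conditional distribution function, evaluated at \(\xi\), is then uniform on \((0,1)\) and independent of \(\kappa\). The conditional measures of \(\Pi'\) given \(\kappa'\) are the images of the uniform measure under a jointly Borel family of maps [14, Lemma 3.22]. Composition gives \(Y\). ∎

**Lemma 2.** *Let \(0\le d<n\), and let \((a,b,s):E\to\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-d}\) be Borel. Suppose that \(\xi=\Phi(a(\xi),b(\xi),s(\xi))\) on \(E\), where \(\Phi\) is smooth on an open set. Suppose also that \(E\) is a countable union of sets, not necessarily measurable, on each of which there is a constant \(K\geq 0\) with*

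\[
(3.3)\qquad \bigl(b(\xi')-b(\xi)\bigr)\cdot\bigl(a(\xi')-a(\xi)\bigr)\le K\,|a(\xi')-a(\xi)|^2 .
\]

*Then \((a,b)\) is diffuse, and hence so is \(a\).*

*Proof.* We use Minty's change of variables [15]. Inequality (3.3) persists on the closure of the corresponding set of pairs \((a,b)\). We may therefore assume that it holds on all of the Borel set \(E\). Put \(w=(K+1)a-b\). Then \(\Delta w\cdot\Delta a\ge|\Delta a|^2\), so \(a\) and \(b\) are Lipschitz functions of \(w\).

If \((a,b)\) is one-to-one on a Borel set \(E'\), so is \(w\). The analytic set \(\{(w(\xi),s(\xi)):\xi\in E'\}\subset\mathbb R^n\) then meets each plane \(w=\text{const}\) at most once. It is null by Fubini's theorem. Its locally Lipschitz image \(E'\) is null as well. ∎

## 4. AN INTERIOR SEGMENT

In this section we follow the processes up to the first time at which the constraint deflects them.

By (2.4)(i), every interval \((t',t'')\) supports \(n\) smooth variations of the control whose first-order effects on \(x(t'')\) are independent. We call them *correctors*.

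Each member of \(\Gamma\) is optimal between its end points. Put \(H=f+\lambda G\). On a segment interior to \(\mathcal B\), the correctors show that the multiplier rule holds in normal form:

\[
(4.1)\qquad \lambda'=-H_x,\qquad H_u=0 .
\]

By (2.4)(i), \(\lambda\) is unique on every subinterval. By (2.2), the second equation has a unique solution \(u=U(t,x,\lambda)\), and \(U\) is smooth. With \(\mathcal H(t,x,\lambda)=H(t,x,U,\lambda)\), the segment solves

\[
(4.2)\qquad x'=\mathcal H_\lambda,\qquad \lambda'=-\mathcal H_x .
\]

Solutions of (4.2) will be called *extremals*. If an extremal arc is embedded in a family of trajectories, the first variation of the cost is

\[
(4.3)\qquad \bigl[\mathcal H\,dt-\lambda\,dx\bigr]_{\text{left end}}^{\text{right end}} .
\]

**The initial multiplier.** For almost every \(\xi\) we have \((0,\xi)\notin Z\). A process \(\omega\in\Gamma\) starting at such a point begins with an extremal arc; put \(p=\lambda(0)\).

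The correctors, the implicit function theorem and (4.3) give an integer \(k\ge|p|\) with the following property. Whenever \(|\xi'-\xi|\le1/k\), there is an admissible process from \(\xi'\) to the terminal point of \(\omega\) whose cost is at most

\[
(4.4)\qquad J(\omega)+p(\xi'-\xi)+k|\xi'-\xi|^2 .
\]

Every larger \(k\) has the same property.

Consider the pairs \((\xi,p)\) that admit a given \(k\) and have \(\xi\) in a given cube of diameter \(1/k\). For a cycle of such pairs, monotonicity and (4.4) give

\[
\sum_i p_i(\xi_{i+1}-\xi_i)+k\sum_i|\xi_{i+1}-\xi_i|^2\ge0,
\quad\text{that is,}\quad
\sum_i(2k\xi_i-p_i)\cdot(\xi_{i+1}-\xi_i)\le0 .
\]

By Rockafellar's theorem [16, Theorem 24.8], there is a convex function having \(2k\xi-p\) as a subgradient at \(\xi\) for all these pairs. It may be taken finite, since the slopes are bounded. A finite convex function is differentiable almost everywhere. On any ball it also coincides with a \(C^2\) function outside a set of arbitrarily small measure [17].

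It follows that, for almost every \(\xi\), all members of \(\Gamma\) starting at \(\xi\) have the same initial multiplier \(p(\xi)\). Moreover, \(p(\xi)=g_\xi(\xi)\) for some \(g\) in a fixed countable family of \(C^2\) functions.

**Contact with a constraint.** Fix one such \(g\). Let \(x(t,\xi),\lambda(t,\xi)\) be the maximal extremal with initial value \((\xi,g_\xi(\xi))\). Its derivatives with respect to \(\xi\) form an \(n\)-dimensional space \(\Lambda\) of solutions \((\delta x,\delta\lambda)\) of the linearization of (4.2).

Since \(g_{\xi\xi}\) is symmetric, the values of these solutions at time \(t\) form a Lagrangian plane \(\Lambda_t\). That is, \(\Lambda_t\) is its own orthogonal complement for the skew form \(\delta\lambda\,\delta\tilde x-\delta\tilde\lambda\,\delta x\). For any smooth row vector \(\ell(t)\), the linearized equations give

\[
(4.5)\qquad (\ell\,\delta x)'=(\ell'+\ell G_x)\,\delta x+\ell G_uU_x\,\delta x-\ell G_uf_{uu}^{-1}G_u^{\mathsf T}\delta\lambda^{\mathsf T}.
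\]

If \(F(t,\xi)\) is of class \(C^1\), the points \(\xi\) for which \(F=F_t=0\) and \(F_\xi\ne0\) at some \(t\) form a null set. Indeed, they are critical values of the projection of the \(n\)-dimensional \(C^1\) manifold \(\{F=0,\ F_\xi\ne0\}\) to \(\xi\)-space.

Let \(h(t,x)\) be smooth on an open set, and apply this remark to all the \(t\)-derivatives of \(h(t,x(t,\xi))\). For \(\xi\) outside a null set, and for every \(\tau\) and \(k\), we obtain the following.

**(4.6)** *If the derivatives of \(h(t,x(t,\xi))\) of orders \(0,\dots,k+1\) vanish at \(\tau\), then the derivatives of \(h_x\delta x\) of orders \(0,\dots,k\) vanish at \(\tau\), for every member of \(\Lambda\).*

Take \(k=1\). Since \(h_x\delta x(\tau)=0\) on \(\Lambda\), the vector \((0,h_x)\) is skew-orthogonal to \(\Lambda_\tau\), and so belongs to it. (For \(h=\theta\) this is the direction of the trivial multipliers of [1].) Inserting the corresponding member of \(\Lambda\) in (4.5), with \(\ell=h_x\), we get:

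**(4.7)** *If \(h(t,x(t,\xi))\) has a zero of order at least three at \(\tau\), then \(h_xG_u=0\) there.*

Next suppose that \(h(t,x(t,\xi))\) is flat at \(\tau>0\), and that a member of \(\Gamma\) follows the extremal on \([0,\tau]\). Let \(V\) be the set of smooth row vectors \(\ell\) for which \(\ell\,\delta x\) is flat at \(\tau\) for every member of \(\Lambda\). By (4.6), \(h_x\in V\). We claim that every \(\ell\in V\) is flat at \(\tau\).

The skew products of \((0,\ell(t))\) with a basis of \(\Lambda\) are \(O(|t-\tau|^k)\) for every \(k\). The same is therefore true of the distance from \((0,\ell(t))\) to \(\Lambda_t\). For each \(t\) near \(\tau\), choose the member of \(\Lambda\) whose value at \(t\) is nearest to \((0,\ell(t))\). These members form a bounded set. Evaluating (4.5) on them at time \(t\) gives

\[
\ell G_uf_{uu}^{-1}G_u^{\mathsf T}\ell^{\mathsf T}=O(|t-\tau|^k)\quad\text{for every }k .
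\]

Thus \(\ell G_u\) is flat. By (4.5) again, \(\ell'+\ell G_x\in V\).

Write \(\ell=\gamma\Psi\), where \(\Psi\) is a fundamental matrix of \(\Psi'=-\Psi G_x\). Then \(\ell'+\ell G_x=\gamma'\Psi\). By repetition, \(\gamma^{(k)}\Psi G_u\) is flat for every \(k\). By differentiation and induction on \(l\), so is \(\gamma^{(k)}(\Psi G_u)^{(l)}\) for all \(k,l\). Hence the adjoint solution \(\psi=\gamma^{(k)}(\tau)\Psi\) has \(\psi G_u\) flat at \(\tau\). By (2.4)(ii), \(\gamma^{(k)}(\tau)=0\), which proves the claim.

Thus flatness of \(h\) along the extremal implies flatness along it of \(h_x\), and also of \(h_t=h'-h_xG\). Apply this successively to the partial derivatives of a function \(\theta_i\). Only countably many null sets are discarded. Since \(\theta_i\) is nowhere flat, we conclude:

**(4.8)** *If a member of \(\Gamma\) follows the extremal from \(\xi\) on \([0,\tau]\), then each \(\theta_i(t,x(t,\xi))\) has finitely many zeros on \([0,\tau]\), all of finite order.*

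**Tangential points.** Let \(N\) be a submanifold of \(\mathbb R^{1+n}\) of dimension \(d\le n\). Call \(z\in N\) *tangential* if \((1,G(z,u))\) is tangent to \(N\) for every \(u\). There are no such points if \(d=0\). We need the following fact, which is in the spirit of Derridj's theorem on characteristic points [18].

**(4.9)** *The tangential points of \(N\) that lie on closed smooth arcs of totally normal processes are covered by countably many submanifolds of dimension \(d-1\).*

To prove it, write \(N\) locally as \(\{y=0\}\), where \(y\) is part of a coordinate system. Let \(X_0=(1,G_0)\) and \(X_j=(0,G_j)\). The restrictions of the functions \(X_jy\) to \(N\) vanish at tangential points. At a zero of finite order of a smooth function, some derivative vanishes and has nonzero gradient. Such zeros therefore lie on countably many hypersurfaces of \(N\).

At any remaining tangential point \(z\), all the restrictions are flat. The vector fields \(X\) for which \(Xy|_N\) is flat at \(z\) are closed under brackets and under multiplication by smooth functions. Suppose that \(z\) lies on a smooth arc of a totally normal process, and put \(X=X_0+\sum u^j(t)X_j\), with \(u\) extended smoothly. Then \(X\) and all \((\operatorname{ad}X)^kX_j\), \(j\ge1\), are tangent to \(N\) at \(z\). But the \(k\)-th derivative of \(\psi G_j\) is \(\psi\) applied to \((\operatorname{ad}X)^kX_j\). By (2.4)(ii) these brackets span \(\{0\}\times\mathbb R^n\). Together with \(X\) they span \(\mathbb R^{1+n}\), a contradiction.

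**The first deflection.** For \(\omega\in\Gamma\) starting at \(\xi\), let \(\beta(\omega)\in(0,T]\) be the supremum of the times up to which its state and control agree with the extremal from \((\xi,p(\xi))\). By (2.2), the linear equation \(\lambda'=-H_x\) has integrable coefficients along \(\omega\). The extremal therefore exists beyond \(\beta\).

If \(\beta<T\), the point \((\beta,x(\beta))\) is not interior to \(\mathcal B\). Otherwise (4.1) and the uniqueness of the multiplier would prolong the agreement. In particular this point lies in \(Z\).

By (4.8), for a given \(\xi\), only finitely many values of \(\beta\) lie below any one of its values. There is consequently a least value \(\tau(\xi)\) of positive \(\Pi_\xi\)-probability, and \(\beta\ge\tau(\xi)\) almost surely. Put

\[
z(\xi)=\bigl(\tau(\xi),\,x(\tau(\xi),\xi)\bigr).
\]

Agreement with an extremal on \([0,s]\) is a Borel condition on \((\omega,p,s)\). Hence \(p,\beta,\tau\) and \(z\) may be taken Borel.

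Cover \(Z\setminus Z_0\) by countably many neighborhoods in each of which \(Z=\{\theta=0\}\), with \(d\theta\ne0\) and with both sides connected. We may assume (4.7) for all these functions \(\theta\).

Suppose that \(\tau<T\) and that \(z(\xi)\) lies in one of these neighborhoods. By (4.8), the arc just before \(\tau\) lies on one side, say \(\theta>0\). This side and its closure lie in \(\mathcal B\). The other side does not meet \(\mathcal B\), since \(z(\xi)\) is not interior. Thus \(\mathcal B=\{\theta\ge0\}\) in the neighborhood.

Suppose further that \(\theta_xG_u=0\) at \(z(\xi)\). Along a process through this point, \(\theta_xG_u=O(|t-\tau|^{1/2})\). By Schwarz's inequality, \(\int_\tau^t\theta_xG_uu\,ds=o(|t-\tau|)\). Hence \(\theta(t,x(t))\) has derivative \(\theta_t+\theta_xG_0\) at \(\tau\). This derivative vanishes because \(\tau\) is a minimum. The point is then tangential, and by (4.9) it lies in a thin set that does not depend on \(\xi\).

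We have proved the following.

**Theorem 1.** *For \(\mu_0\)-almost every \(\xi\), \(\Pi_\xi\)-almost every process follows one and the same extremal on \([0,\tau(\xi)]\). Along this arc the \(\theta_i\) have finitely many zeros, all of finite order. Up to a null set, the initial points fall into three Borel sets.*

- *On \(E_0\), \(\tau=T\).*
- *On \(E_1\), \(\tau<T\) and \(z(\xi)\) lies in a fixed thin set.*
- *On \(E_2\), \(\tau<T\), and \(\mathcal B=\{\theta\ge0\}\) near \(z(\xi)\) for a smooth \(\theta\) with \(\theta_xG_u\neq0\). The zero of \(\theta(t,x(t,\xi))\) at \(\tau\) has order at most two, and \(\beta=\tau\) with positive \(\Pi_\xi\)-probability.*

On \(E_0\) each \(\Pi_\xi\) is a unit mass, so \(E_0\) is purifiable.

## 5. A JUNCTION ON A THIN SET

The set \(E_1\) accounts for constraints of higher order, for changes of order, and for singular points of the boundary. We shall show that the map \(z\) is diffuse on it.

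Suppose that \(z\) is one-to-one on a Borel set \(E\subset E_1\) of positive measure. Let \(d\) be the least dimension of a submanifold \(N\) that contains \(z(\xi)\) for a subset of \(E\) of positive measure. Then \(d\le n-1\). Replace \(E\) by that subset. By (4.9) and the minimality of \(d\), we may assume that no \(z(\xi)\) is tangential to \(N\).

Shrinking \(E\) once more, take coordinates \((a,y)\in\mathbb R^d\times\mathbb R^{n+1-d}\) in which \(N=\{y=0\}\). Write the covector of the incoming extremal at \(z(\xi)\) as

\[
(5.1)\qquad \zeta=\mathcal H\,dt-\lambda\,dx=b\,da+\sum_l\zeta_l\,dy^l .
\]

We verify the two hypotheses of Lemma 2.

**The initial point is a function of \(a\), \(b\) and \(n-d\) further variables.** Integrating (4.2) backward expresses \(\xi\) smoothly in terms of \((z,\zeta)\). If \(\zeta_t,\zeta_x\) denote the components of \(\zeta\) in the original coordinates, then

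\[
D(z,\zeta):=\zeta_t-\mathcal H(z,-\zeta_x)=0 .
\]

We have

\[
\frac{\partial D}{\partial\zeta_l}=dy^l\bigl(1,G(z,U)\bigr),\qquad
\frac{\partial^2D}{\partial\zeta_l^2}=(y^l_xG_u)\,f_{uu}^{-1}\,(y^l_xG_u)^{\mathsf T}.
\]

Since \(z\) is not tangential, one of these numbers is nonzero for some \(l\). If the first is nonzero, solve \(D=0\) for \(\zeta_l\). Otherwise solve \(\partial D/\partial\zeta_l=0\) for \(\zeta_l\). Countably many such local solutions suffice. On a subset of positive measure, again called \(E\), we therefore have \(\xi=\Phi(a,b,s)\), where \(\Phi\) is smooth and \(s\) lists the other \(n-d\) components \(\zeta_{l'}\).

**Inequality (3.3).** We wish to redirect the arc from \(\xi\) to a nearby point \(z(\xi')\), with a change of control of order \(|z(\xi')-z(\xi)|\). The arc may be tangent to several constraints, and a general variation would violate them. We shall choose a variation that preserves all the orders of contact.

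Let \(o_i\ge0\) be the order of vanishing of \(\theta_i(t,x(t,\xi))\) at \(\tau\). Divide \(E\) according to the values of \(o_1,\dots,o_r\), and put \(M=\max o_i\). Let \(A(z)\) be the list of all partial derivatives of order at most \(M\) of the \(\theta_i\) and the \(G_j\) at \(z\).

Consider a trajectory through \(z\) with a smooth control, and let \(\mathbf u=(u,u',\dots,u^{(M)})\) be the jet of the control there. For \(k\le M\), the \(k\)-th derivative of \(\theta_i\) along the trajectory is a polynomial \(P_{ik}(A(z),\mathbf u)\) with numerical coefficients. The equations

\[
(5.2)\qquad P_{ik}(A,\mathbf u)=0\qquad(0\le k<o_i,\quad 1\le i\le r)
\]

define a real algebraic set in the independent variables \((A,\mathbf u)\).

By the cell decomposition theorem [19, Chapter 7], this set is a finite union of \(C^2\) cells, the variables \(A\) being taken first. A cell is built one coordinate at a time, as a graph or as an open band bounded by graphs, from functions that extend locally to \(C^2\) functions. Through each point of a cell there is consequently a section over the projection of the cell to \(A\)-space, and this section extends locally to a \(C^2\) map. To obtain it, take at each stage the graph itself, a fixed convex combination of two bounding graphs, a fixed translate of a single bounding graph, or a constant.

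Divide \(E\) further according to the cell containing \((A(z(\xi)),\mathbf u(\xi))\), where \(\mathbf u(\xi)\) is the jet of the extremal control at \(\tau(\xi)\). We now have countably many *classes*.

Fix \(\xi\), and write \(z,\tau,u,\mathbf u\) for its data. Let \(\Sigma\) be the extended section through \((A(z),\mathbf u)\). Choose \(\delta>0\) so that no \(\theta_i\) vanishes along the extremal on \([\tau-2\delta,\tau)\). Take correctors \(v_1,\dots,v_n\) supported in \((\tau-2\delta,\tau-\delta)\). For \(z'=(\tau',x_*)\) near \(z\), define on \([\tau-2\delta,\tau']\)

\[
(5.3)\qquad u_{z'}(t)=u(t-\tau'+\tau)+\sum_{k=0}^M\bigl(\Sigma_k(A(z'))-\mathbf u_k\bigr)\frac{(t-\tau')^k}{k!}+\sum_i\alpha_iv_i(t).
\]

Integrate (2.1) backward from \(z'\). By the implicit function theorem there are \(C^2\) functions \(\alpha_i(z')\), vanishing at \(z\), for which the new arc meets the old one at time \(\tau-2\delta\). The cost of the new arc is a \(C^2\) function of \(z'\). By (4.3), its differential at \(z\) is \(\zeta\).

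Now let \(z'=z(\xi')\), with \(\xi'\) in the same class as \(\xi\). The jet of (5.3) at \(\tau'\) is \(\Sigma(A(z'))\), so (5.2) holds. Along the new arc, \(\theta_i\) therefore vanishes at \(\tau'\) to order at least \(o_i\).

As a function of \(\tau'-t\in[0,\delta/2]\), the value of \(\theta_i\) on the new arc converges in \(C^M\), when \(z'\to z\), to its value on the old arc. By Taylor's formula the quotient \(\theta_i/(\tau'-t)^{o_i}\) converges uniformly, and the limit has no zeros. On the rest of the arc \(\theta_i\) stays away from zero. Hence, for \(z'\) near \(z\), the signs of all the \(\theta_i\) before \(\tau'\) are those of the old arc. The new arc lies in \(\mathcal B\).

It follows that there is an integer \(k=k(\xi)\) with this property. If \(\xi'\) is in the same class and \(|a(\xi')-a(\xi)|\le1/k\), then \((0,\xi)\) can be joined admissibly to \(z(\xi')\) at a cost exceeding that of the extremal arc to \(z(\xi)\) by at most

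\[
(5.4)\qquad b(\xi)\cdot\bigl(a(\xi')-a(\xi)\bigr)+k\,|a(\xi')-a(\xi)|^2 .
\]

Subdivide each class according to \(k\), and then into sets on which \(a\) varies by at most \(1/k\). Take \(\xi,\xi'\) in one such set. Choose \(\omega,\omega'\in\Gamma\) that follow their extremals to \(z(\xi),z(\xi')\). Go from \(\xi\) to \(z(\xi')\) and continue along \(\omega'\); go from \(\xi'\) to \(z(\xi)\) and continue along \(\omega\).

By monotonicity, the sum of the two expressions (5.4) is nonnegative. This is (3.3) with \(K=2k\). By Lemma 2, \(a\) is diffuse on \(E\), contrary to our supposition. Thus \(z\) is diffuse on \(E_1\).

**Removal of the randomization.** Apply Lemma 1 with \(\kappa=z\), with \(\Pi'\) the restriction of \(\Pi\) to \(\{x(0)\in E_1\}\), and with \(\kappa'(\omega)=z(x(0))\). The process \(Y(\xi)\) passes through \(z(\xi)\). Let \(\omega^\xi\) follow the extremal from \(\xi\) until \(\tau(\xi)\), and \(Y(\xi)\) afterward.

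Each integrand in (3.1) and (3.2) is the sum of a contribution from \(t<\tau\) and one from \(t\ge\tau\). The first depends only on \(\xi\), and the second only on \(Y(\xi)\). Since \(Y\) has distribution \(\Pi'\), both have the same integrals as under \(\Pi'\). This gives the next theorem.

**Theorem 2.** *The map \(z\) is diffuse on \(E_1\), and \(E_1\) is purifiable.*

## 6. A BOUNDARY SEGMENT

On \(E_2\) the map \(z\) may be one-to-one. We shall find that the trajectories merge nevertheless, by entering a common boundary segment at different times.

Near \(z(\xi)\) use coordinates \(x=(x^1,\hat x)\) with \(x^1=\theta\). Since \(\theta_xG_u\ne0\), an invertible affine change of the control, with coefficients depending on \((t,x)\), brings the problem to the form

\[
(6.1)\qquad (x^1)'=u^1,\qquad \hat x'=\hat G(t,x,u),\qquad x^1\ge0 .
\]

These changes preserve (2.2), (2.4)(i), and the extremals. Countably many such charts suffice, and we work in one of them.

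**The junction conditions.** The continuity of the multiplier at a junction of this kind is classical; compare [20]. We derive it here in order to avoid any assumption on the contact set.

Let \(\omega\in\Gamma\) start at \(\xi\) and have \(\beta(\omega)=\tau\). Choose \(I=[\tau-\delta,\tau+\delta]\subset(0,T)\) so that \(\omega\) stays in the chart on \(I\) and \(x^1>0\) on \([\tau-\delta,\tau)\). Linear combinations of correctors give \(n-1\) variations \(v_2,\dots,v_n\) supported in \((\tau-\delta,\tau-\delta/2)\), with two properties. They leave \(x^1\) unchanged after \(\tau-\delta/2\), and their effects on \(\hat x\) at that time, hence at every later time, are independent.

For a bounded variation \(v=(v^1,\hat v)\) on \(I\), put \(\varphi(t)=\int_{\tau-\delta}^tv^1\,ds\). Choose a row vector \(\hat\lambda(\tau+\delta)\) so that the linear functional

\[
L(v)=\delta\!\int_If\,dt+\hat\lambda(\tau+\delta)\,\delta\hat x(\tau+\delta)
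\]

vanishes on \(v_2,\dots,v_n\).

Suppose that \(\varphi(\tau+\delta)=0\) and that \(x^1+\varepsilon\varphi\ge0\) for small \(\varepsilon>0\). The implicit function theorem gives controls \(u+\varepsilon v+\sum\alpha_i(\varepsilon)v_i\) with the original end points. They are admissible, because the \(v_i\) affect \(x^1\) only where it is bounded away from zero. Therefore \(L(v)\ge0\).

Let \(\hat\lambda'=-f_{\hat x}-\hat\lambda\hat G_{\hat x}\). Define \(\lambda_1=-f_{u^1}-\hat\lambda\hat G_{u^1}\) and \(\lambda=(\lambda_1,\hat\lambda)\). Integration by parts gives

\[
L(v)=\int_I\bigl(H_{x^1}\varphi-\lambda_1\varphi'+H_{\hat u}\hat v\bigr)\,dt .
\]

Take first \(\varphi=0\), then \(\varphi\ge0\), and then \(\varphi\) of either sign supported in \(\{x^1>0\}\). In the interior of \(I\) we obtain

\[
(6.2)\qquad u=U(t,x,\lambda),\qquad d\lambda_1=-H_{x^1}\,dt+d\nu ,
\]

where \(\nu\) is a nonnegative measure carried by \(\{x^1=0\}\). Before \(\tau\), uniqueness shows that \(\lambda\) is the multiplier of the incoming extremal.

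We have \(\partial U^1/\partial\lambda_1=-a_1\), where \(a_1=(f_{uu}^{-1})_{11}>0\). An atom of \(\nu\) would thus make \(u^1\) jump downward. But at a contact time \(u^1(t-)\le0\le u^1(t+)\). Hence \(\nu\) has no atoms, \(\lambda\) and \(u\) are continuous, and \(u^1=0\) at contact times. Moreover,

\[
(6.3)\qquad du^1=a_0\,dt-a_1\,d\nu ,
\]

where \(a_0(t,x,\lambda)\) is the derivative of \(U^1\) along (4.2).

At \(\tau\), the number \(a_0\) is the second derivative of \(x^1\) along the incoming extremal. It is positive by Theorem 1. Shrink \(I\) so that \(a_0>0\) along \(\omega\) throughout \(I\).

There is now no excursion into \(x^1>0\) between two contact times in \(I\), since \(u^1\) would increase strictly from \(0\) to \(0\). The contact set in \(I\) is therefore an interval \([\tau,\tau+\varepsilon]\). If \(\varepsilon=0\), then \(\nu=0\) and \(\beta>\tau\), which is excluded. Thus \(\varepsilon>0\).

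The equation \(U^1(t,0,\hat x,\lambda_1,\hat\lambda)=0\) determines \(\lambda_1\) uniquely and smoothly on the open set where it is solvable. With this value of \(\lambda_1\) and with \(x^1=0\), the boundary segment satisfies the smooth system

\[
(6.4)\qquad \hat x'=\mathcal H_{\hat\lambda},\qquad \hat\lambda'=-\mathcal H_{\hat x}.
\]

Its initial value at \(\tau\) depends only on \(\xi\). So all members of \(\Gamma\) that start at \(\xi\) and have \(\beta=\tau\) follow the same solution of (6.4), each for a positive time.

**The entry time is nonatomic.** There is a rational \(\bar t\in(\tau,T)\) such that, with positive \(\Pi_\xi\)-probability, the process follows this solution on all of \([\tau,\bar t]\). Divide \(E_2\) into countably many Borel sets on which the chart and \(\bar t\) are fixed, and let \(E\) be one of them. Define

\[
e(\xi)=(a,b)=\bigl(\hat x(\bar t),\,-\hat\lambda(\bar t)\bigr)\in\mathbb R^{n-1}\times\mathbb R^{n-1}.
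\]

Let \(\eta_e(t)\) denote the state and control along the solution of (6.4) with these terminal data.

Integrate (6.4) backward from \(\bar t\) to \(\tau\), and then (4.2) backward to \(0\). This expresses \(\xi\) as a smooth function of \((e,\tau)\).

Next take a member of \(\Gamma\) that starts at \(\xi\), follows the extremal until \(\tau\), and follows \(\eta_e\) until \(\bar t\). Adding a combination of \(v_2,\dots,v_n\) to its control moves \(\hat x(\bar t)\) from \(a\) to any nearby point \(a'\). The arc remains admissible, since \(x^1\) is unchanged after \(\tau-\delta/2\). The cost on \([0,\bar t]\) is a smooth function of \(a'\), and the integration by parts used above shows that its gradient at \(a\) is \(b\).

The increase in cost is therefore bounded as in (5.4). Exchanging two processes at time \(\bar t\) gives (3.3) on each of countably many subsets of \(E\). By Lemma 2, with \(d=n-1\) and \(s=\tau\), the map \(e\) is diffuse. Since \(e\) and \(\tau\) determine \(\xi\), Lemma 1 shows that the conditional distribution of \(\tau\) given \(e\) has no atoms.

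**Removal of the randomization.** Normalize the restriction of \(\Pi\) to \(\{x(0)\in E\}\), and call it \(P\). Let \(\sigma(\omega)\) be the last time in \([\tau,\bar t]\) up to which \(\omega\) follows \(\eta_e\); the value \(\sigma=\tau\) is allowed. We must give each initial point a continuation whose exit time \(\sigma\) does not precede its own entry time.

Let \(F_e\) and \(\tilde F_e\) be the conditional distribution functions of \(\tau\) and \(\sigma\) given \(e\). The function \(F_e\) is continuous. The event \(\sigma=\bar t\) has positive conditional probability for each \(\xi\). Hence, whenever \(t<\bar t\) and \(F_e(t)>0\),

\[
(6.5)\qquad F_e(t)-\tilde F_e(t)=P(\tau\le t<\sigma\mid e)\ge P(\tau\le t,\ \sigma=\bar t\mid e)>0 .
\]

For \(0<q<1\), let \(Q_e(q)=\min\{t:F_e(t)\ge q\}\), and define \(\tilde Q_e\) in the same way. At \(t=Q_e(q)\) we have \(F_e(t)=q\) and \(t<\bar t\). By (6.5), \(\tilde F_e(t)<q\), and so

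\[
Q_e(q)<\tilde Q_e(q).
\]

Let \(\rho(e,q)\) be the first rational number, in a fixed enumeration, lying strictly between these two numbers.

Adjoin to \(\omega\) an independent variable \(W\), uniform on \((0,1)\), and put

\[
q=F_e(\tau),\qquad \tilde q=(1-W)\,\tilde F_e(\sigma-)+W\,\tilde F_e(\sigma).
\]

Each of \(q,\tilde q\) is uniform and independent of \(e\). Almost surely \(\tau=Q_e(q)\) and \(\sigma=\tilde Q_e(\tilde q)\). The maps

\[
\kappa(\xi)=\bigl(e,\rho(e,q)\bigr),\qquad \kappa'(\omega,W)=\bigl(e,\rho(e,\tilde q)\bigr)
\]

thus have the same distribution. The map \(\kappa\) is diffuse, since \(\rho\) has countably many values.

Apply Lemma 1 and discard the coordinate \(W\). We obtain a Borel map \(Y\) with distribution \(P\), such that \(Y(\xi)\) has the same value of \(e\) as \(\xi\), and

\[
\tau(\xi)<\rho<\sigma(Y(\xi)).
\]

Let \(\omega^\xi\) follow the extremal from \(\xi\) until \(\tau(\xi)\), then \(\eta_e\) until \(\sigma(Y(\xi))\), and then \(Y(\xi)\). This process is admissible.

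Let \(\chi\) be a bounded Borel function of time, state and control. Write \(\chi_0(t,\xi)\) for its value on the extremal, and \(\chi_e(t)\) for its value on \(\eta_e\), with \(\chi_e(t)=0\) for \(t>\bar t\). Then

\[
(6.6)\qquad \chi(t,\omega^\xi(t))=\Bigl[1_{t<\tau(\xi)}\,\chi_0(t,\xi)+1_{t\ge\tau(\xi)}\,\chi_e(t)\Bigr]+\Bigl[1_{t\ge\sigma(Y)}\bigl(\chi(t,Y(t))-\chi_e(t)\bigr)\Bigr].
\]

This holds for almost every \(t\), and for every \(t\) if \(\chi\) does not involve the control. The first bracket depends only on \(\xi\), and the second only on \(Y\). The same identity holds for the original process \(\omega\), with \(Y=\omega\). Since \(\xi\) and \(Y\) have their original distributions, integration gives (3.1) and (3.2). We have established the following.

**Theorem 3.** *The set \(E_2\) is purifiable.*

## 7. CONCLUSION

Theorems 1–3 combine to give our first main result.

**Theorem 4.** *Assume (2.1)–(2.3). Let \(\Pi\) be an ensemble carried by a monotone Borel set of totally normal processes, and let its initial distribution \(\mu_0\) be absolutely continuous. Then one can assign to \(\mu_0\)-almost every \(\xi\), in a Borel manner, a single admissible process starting at \(\xi\), so that:*

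- *at every time \(t\), the state has the same distribution as under \(\Pi\);*
- *the occupation measure of \((t,x,u)\) is the same as under \(\Pi\), in the sense of (3.2).*

We now return to Problems I and II. To ensure that optimal processes exist, we add the following hypothesis for \(0\le t\le T\).

**(7.1)** For some constant \(C\), \(f\ge C^{-1}|u|^2\) on \(\mathcal B\). Either this part of \(\mathcal B\) is bounded, or \(|G_j|\le C(1+|x|)\) for \(j=0,\dots,m\).

Let \(c(\xi,y)\in[0,\infty]\) be the infimum of \(J\) over admissible processes from \(\xi\) to \(y\). A sequence of such processes with bounded costs and bounded initial points has a subsequence whose states converge uniformly and whose controls converge weakly. The limit is admissible, and \(J\) is lower semicontinuous by convexity. Thus \(c\) is lower semicontinuous, and the infimum is attained when finite.

A *plan* is a probability measure \(\pi\) on pairs \((\xi,y)\) with marginals \(\mu_0,\mu_1\). Suppose that some plan has \(\int c\,d\pi<\infty\). Then the minimizing plans form a nonempty weakly compact set \(\mathcal K\).

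For a nonnegative Borel cost, possibly infinite, every minimizing plan of finite cost is carried by a \(c\)-cyclically monotone Borel set [21]. Given \(\pi\in\mathcal K\), select measurably an optimal process for \(\pi\)-almost every pair. We obtain a solution \(\Pi\) of Problem II that is carried by a monotone set.

If all optimal processes are totally normal, Theorem 4 applies to \(\Pi\). By (3.1) it preserves the terminal distribution. By (3.2) and monotone convergence it preserves the cost. It therefore furnishes a solution of Problem I.

For systems of class (C) we must first set aside the processes with \(u\equiv0\); the division into static and moving points follows [7]. Let \(E\) be the set of \(\xi\) for which \(\Pi_\xi\) gives positive probability both to the static process and to moving ones. Let \(\xi\in E\) lie off the constraints, and let \(p\) be the initial multiplier of one of its moving processes. Let \(\xi_s\) be the point reached from \(\xi\) by following \(G_j\) for time \(s\).

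If \(\xi_s\in E\) and \(s\) is small, exchange the terminal points of the moving process from \(\xi\) and the static process at \(\xi_s\). The journey from \(\xi\) to \(\xi_s\) costs at most \(s^2/T\). Monotonicity and (4.4) give

\[
s\,pG_j(\xi)+O(s^2)\ge0 .
\]

By Fubini's theorem and the density theorem, for almost every \(\xi\in E\) there are arbitrarily small such \(s\) of both signs. Hence \(pG_j(\xi)=0\) for all \(j\), and \(u(0)=0\). This is impossible, since \(|u|\) is a positive constant. Thus \(E\) is null. We keep the static part of \(\Pi\) and apply Theorem 4 to the moving part.

More can be said. Partition \(\mathbb R^n\) into cubes of diameter \(\varepsilon\), and carry out the construction separately for the processes starting in each cube. The resulting plan is minimizing and is carried by the graph of a map. It gives the same joint distribution as \(\pi\) to the cube containing \(\xi\) and the point \(y\). It therefore converges to \(\pi\) as \(\varepsilon\to0\). So the plans carried by graphs are dense in \(\mathcal K\).

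They also form a \(G_\delta\) set. To see this, let \(\iota:\mathbb R^n\to\mathbb R^n\) be bounded, continuous and one-to-one. The plans in question are the zeros of the nonnegative upper semicontinuous function

\[
\pi\longmapsto\inf_g\int|\iota(y)-g(\xi)|^2\,d\pi ,
\]

where \(g\) ranges over bounded continuous maps.

Finally, our hypotheses are unchanged by reversal of time. If \(\mu_1\) is absolutely continuous, the plans under which \(\xi\) is a function of \(y\) form another dense \(G_\delta\) set in \(\mathcal K\). By Baire's theorem, the intersection of the two sets is dense. This proves our second main result.

**Theorem 5.** *Assume (2.1)–(2.3) and (7.1). Suppose either that every admissible process optimal between its end points is totally normal, as in classes (A) and (B), or that the system is of class (C). Let \(\mu_0\) be absolutely continuous, and let Problem II have finite value. Then:*

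*(i) Problem I has a solution, and its value equals that of Problem II.*

*(ii) The minimizing plans induced by maps \(\xi\mapsto y\) form a dense \(G_\delta\) subset of the set of all minimizing plans.*

*(iii) If \(\mu_1\) is also absolutely continuous, the same holds for the plans induced by maps that are invertible up to null sets.*

**Remark 1.** Absolute continuity of \(\mu_0\) cannot be replaced by a condition on dimension. Let \(n=2\), \(T=2\), \(x'=u\), \(f=|u|^2\), and \(\mathcal B=\{x_2^2\le(t-1)^2\}\). For admissible end points,

\[
c(\xi,y)=\tfrac12(y_1-\xi_1)^2+\xi_2^2+y_2^2 .
\]

Let \(s=\sum s_k2^{-k}\) be uniform on \([0,1]\), with binary digits \(s_k\). Let \(\mu_0\) be the distribution of \((s,\sum s_{k^2}2^{-k})\). Let \(\mu_1\) be that of \((s,\pm\frac12)\), with an independent fair sign.

A dyadic square of side \(2^{-N}\) has \(\mu_0\)-measure at most \(2^{-2N+\sqrt N}\). Hence \(\mu_0\) vanishes on every set of Hausdorff dimension less than two. Every minimizing plan has \(y_1=\xi_1=s\). If it were induced by a map, the sign of \(y_2\) would be a function of \(s\). So no minimizing plan is induced by a map.

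**Remark 2.** Condition (2.3) cannot be replaced by mere smoothness. Keep the system and cost of Remark 1. Let \(K\subset[0,1]\) be a Cantor set of positive measure, formed by repeatedly removing open middle intervals. Let \(A_j\) map each interval of generation \(j\ge0\) affinely and increasingly onto a closed subinterval of the gap removed from it. On \(K\) this map is continuous and strictly increasing, it takes no value in \(K\), and it differs from the identity by at most \(2^{-j}\).

For \(a\in K\times K\), let \(\gamma_a\) be the polygonal path on \([1,2]\) with \(\gamma_a(1)=a\) and vertices

\[
\gamma_a(1+2^{-j})=(A_ja_1,\,A_ja_2),\qquad \gamma_a(1+3\cdot2^{-j-2})=(A_{j+1}a_1,\,A_ja_2).
\]

These paths are uniformly Lipschitz. For each \(t>1\), the map \(a\mapsto\gamma_a(t)\) is continuous and one-to-one, and its image misses \(K\times K\).

Let \(\mathcal B\) be the union of the half-space \(t\le1\), the graphs of the \(\gamma_a\), and the graphs of the constant paths \(a\) on \([1,2]\). This set is closed, so it has the form \(\{\theta\ge0\}\) with \(\theta\) smooth. Since \(K\times K\) is totally disconnected, an admissible trajectory follows just one of these paths after time \(1\).

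Let \(\mu_0\) be normalized Lebesgue measure on \(K\times K\). Let \(\mu_1\) be the average of \(\mu_0\) and its image under \(a\mapsto\gamma_a(2)\). The cost from \(\xi\) to either terminal point belonging to \(a\) is \(|\xi-a|^2\) plus a function of that terminal point. The only minimizing plan therefore has \(a=\xi\), and it divides the mass at almost every initial point into two equal parts.

## REFERENCES

1. Berkovitz, L. D., *On Control Problems with Bounded State Variables*, The RAND Corporation, RM-3207-PR, 1962.
2. Gamkrelidze, R. V., "Optimal control processes with restricted phase coordinates," *Izv. Akad. Nauk SSSR Ser. Mat.* 24 (1960), 315–356.
3. Brenier, Y., "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.* 44 (1991), 375–417.
4. McCann, R. J., "Polar factorization of maps on Riemannian manifolds," *Geom. Funct. Anal.* 11 (2001), 589–608.
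5. Bernard, P., and B. Buffoni, "Optimal mass transportation and Mather theory," *J. Eur. Math. Soc.* 9 (2007), 85–121.
6. Agrachev, A., and P. Lee, "Optimal transportation under nonholonomic constraints," *Trans. Amer. Math. Soc.* 361 (2009), 6019–6047.
7. Figalli, A., and L. Rifford, "Mass transportation on sub-Riemannian manifolds," *Geom. Funct. Anal.* 20 (2010), 124–159.
8. Hindawi, A., J.-B. Pomet, and L. Rifford, "Mass transportation with LQ cost functions," *Acta Appl. Math.* 113 (2011), 215–229.
9. Cardaliaguet, P., and C. Jimenez, "Optimal transport with convex obstacle," *J. Math. Anal. Appl.* 381 (2011), 43–63.
10. Cavalletti, F., "Optimal transport with branching distance costs and the obstacle problem," *SIAM J. Math. Anal.* 44 (2012), 454–482.
11. Dvoretzky, A., A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.* 22 (1951), 1–21.
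12. Bierstone, E., and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* 67 (1988), 5–42.
13. Bryson, A. E., W. F. Denham, and S. E. Dreyfus, "Optimal programming problems with inequality constraints I," *AIAA J.* 1 (1963), 2544–2550.
14. Kallenberg, O., *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
15. Minty, G. J., "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29 (1962), 341–346.
16. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.
17. Alberti, G., "On the structure of singular sets of convex functions," *Calc. Var. Partial Differential Equations* 2 (1994), 17–27.
18. Derridj, M., "Sur un théorème de traces," *Ann. Inst. Fourier* 22, no. 2 (1972), 73–83.
19. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
20. Jacobson, D. H., M. M. Lele, and J. L. Speyer, "New necessary conditions of optimality for control problems with state-variable inequality constraints," *J. Math. Anal. Appl.* 35 (1971), 255–284.
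21. Beiglböck, M., M. Goldstern, G. Maresch, and W. Schachermayer, "Optimal and better transport plans," *J. Funct. Anal.* 256 (2009), 1907–1927.
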